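# The Query Complexity of Sampling under Talagrand's Inequality T1

Claude

*Autonomous unpublished manuscript*

## Abstract

Talagrand's inequality T1 is a mild concentration assumption under which Stein Variational Gradient Descent (SVGD) has a complexity bound polynomial in the dimension $d$. That bound needs infinitely many particles and controls only the Kernelized Stein Discrepancy. We study the cost of producing an actual sample. Suppose that the target satisfies T1 with constant $\lambda$, and that the Hessian of its potential lies between $-K$ and $L$. From an $M$-warm start, the optimal number of queries is $M^{\Theta(p)}$ up to polynomial factors, where $p=(K-\lambda)_+^2/(4K\lambda)$, provided that $L/K$ and $M$ are large enough and $\log M\le d\lambda/K$. The upper bound is attained by the Random Walk Metropolis algorithm, and the lower bound holds for every algorithm. In particular, for fixed parameters, $O(d)$ queries suffice from a warm start, without any isoperimetric assumption. From a Gaussian initialization there is a sharp computational threshold: sampling is polynomial if $K\le\lambda$, and needs $e^{\Omega(d)}$ queries if $K>\lambda$.

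## 1 Introduction

Many procedures in Bayesian Machine Learning require a sample from a distribution
$$\pi(x)\propto\exp(-F(x)),$$
where $F$ is a smooth nonconvex function on $\mathcal X:=\mathbb R^d$. A basic question is which properties of $\pi$ make this possible with a number of evaluations of $F$ and $\nabla F$ that is polynomial in $d$. The logarithmic Sobolev inequality (LSI) and the Poincaré inequality are sufficient (Vempala & Wibisono, 2019; Chewi et al., 2022). A bound on the second moment is not (He & Zhang, 2025).

### 1.1 Sampling under T1

Talagrand's inequality T1 lies between LSI and a moment bound. It says that Lipschitz functions have Gaussian tails under $\pi$, and it allows modes separated by high barriers.

Salim et al. (2022) proposed T1 as a basis for the theory of SVGD. For an $L$-smooth potential, they showed that SVGD in the population limit converges in the 1-Wasserstein distance. They also showed that about $Ld^{3/2}/(\lambda^{1/2}\varepsilon)$ iterations bring the squared Kernelized Stein Discrepancy (KSD) below $\varepsilon$. This suggests that T1 might replace LSI as a condition for tractable sampling. We determine when it can.

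### 1.2 Related works

The population analysis of SVGD has since been refined (Sun et al., 2023; arXiv:2612.41400) and extended to finitely many particles (Shi & Mackey, 2023; Banerjee et al., 2024). Local rates in strong norms were obtained by Chizat et al. (2026). It is known that criteria based on the score can overlook the weights of distant modes (Wenliang & Kanagawa, 2020; Balasubramanian et al., 2022). To our knowledge, no algorithm was known to have a total variation or Wasserstein guarantee polynomial in $d$ under smoothness and T1 alone.

Weak Poincaré inequalities (Röckner & Wang, 2001) give mixing from a warm start; see Huang et al. (2024) for recent applications. We derive such an inequality from T1, with constants independent of $d$.

Exponential lower bounds for general smooth targets are due to Ge et al. (2018) and He & Zhang (2025). Zhou & Suzuki (2026) prove lower bounds under LSI by hiding mass in spherical caps. We borrow from these works the idea of hiding a mode in a random direction. Their bounds are not expressed in terms of the T1 constant, which we need to control almost exactly.

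#### 1.2.1 Comparison to Milman (2010)

The closest result is geometric. Suppose that the Hessian of $F$ is at least $-K$. Milman (2010, Theorem 1.2), in a dimension-free version of a criterion of Wang, showed that Gaussian concentration with constant $\lambda>K$ implies a Gaussian isoperimetric inequality. Ledoux (2011) gave a semigroup proof. Polynomial complexity for a fixed ratio $K/\lambda<1$ is therefore known. For $K>\lambda$, Chen & Wang (2007) showed that LSI can fail.

The failure of LSI neither rules out fast algorithms nor says how slow the usual ones are. We address both questions in the range $K\ge\lambda$. This range contains the setting of Salim et al. (2022), where $K=L$.

### 1.3 Contributions

Let $\kappa=K/\lambda\ge1$ and $p=(\kappa-1)^2/(4\kappa)$. We prove the following.

- **An upper bound.** From an $M$-warm start, Random Walk Metropolis reaches accuracy $\varepsilon$ in total variation after $(L/K)\,d\,(M/\varepsilon^2)^{p+o(1)}$ steps, for fixed $\kappa$. The exponent $p$ of $M$ is exact for this algorithm.
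- **A lower bound for every algorithm.** If $L/K$ is large enough, then $M^{\Omega(p)}$ queries are necessary, up to $\log M=d/\kappa$. The implied constant is universal, including as $\kappa\downarrow1$.
- **A sharp threshold.** From the Gaussian initialization of Salim et al. (2022), sampling is polynomial up to and including $K=\lambda$. It is exponential in $d$ for every fixed ratio $K/\lambda>1$, once $L/K$ is large enough.

In particular, no first-order algorithm can match their polynomial KSD bound in total variation or in Wasserstein distance. We also show that population SVGD stalls on our hard targets for exponentially many iterations, whatever the kernel.

### 1.4 Paper structure

Section 2 gives the assumptions, the query model and the algorithm. Section 3 states two key propositions and the main theorem. Section 4 draws the consequences. The longer proofs are in the Appendix.

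## 2 Background and Notation

### 2.1 Notation

The letters $c$ and $C$ denote positive universal constants, which may change from line to line. We write $H_F$ for the Hessian of $F$, $\mathrm{TV}$ for the total variation distance, $\mathrm{KL}$ for the Kullback–Leibler divergence, and $W_1,W_2$ for the Wasserstein distances. Measures are identified with their densities.

### 2.2 Optimal transport and functional inequalities

**Assumption 2.1.** The potential $F$ is $C^2$ and $-KI\preceq H_F\preceq LI$.

**Assumption 2.2 (T1).** For every $\mu$ with a finite first moment, $W_1(\mu,\pi)\le\sqrt{2\,\mathrm{KL}(\mu|\pi)/\lambda}$.

Since $K$ and $L$ may be increased, we assume $0<\lambda\le K\le L$. We denote by $\mathcal C$ the class of potentials satisfying both assumptions, and we set
$$\kappa=\frac K\lambda,\qquad \delta=1-\frac1\kappa,\qquad p=p(\kappa)=\frac14\Big(\sqrt\kappa-\frac1{\sqrt\kappa}\Big)^2=\frac{\kappa\delta^2}4 .$$

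We use the following classical facts. Applying T1 to two conditioned measures (Marton, 1996) gives
$$\operatorname{dist}(A_0,A_1)\le\sqrt{\tfrac2\lambda}\Big(\sqrt{\log\tfrac1{\pi(A_0)}}+\sqrt{\log\tfrac1{\pi(A_1)}}\Big).\tag{1}$$
The Donsker–Varadhan inequality states that
$$\mathbb E_\mu g\le \mathrm{KL}(\mu|\nu)+\log\mathbb E_\nu e^g.\tag{2}$$
Finally, the Gaussian measure $\rho=\mathcal N(0,I/m)$ satisfies $W_2^2(\mu,\rho)\le\frac2m\mathrm{KL}(\mu|\rho)$ (Talagrand, 1996). It also satisfies $\mathbb E_\rho e^{t(g-\mathbb E_\rho g)}\le e^{t^2/(2m)}$ for every 1-Lipschitz $g$.

### 2.3 The query model

A distribution $\mu_0$ is *$M$-warm* if $\mu_0\le M\pi$. A *query* is either an evaluation of $(F,\nabla F)$ at a chosen point or an independent draw from $\mu_0$. Algorithms may be randomized and adaptive, know all the parameters, and use unlimited computation.

**Definition 2.3.** For $M\ge1$ and $\varepsilon\in(0,1/2)$, let $Q(M,\varepsilon)$ be the least $N$ with the following property. Some algorithm making at most $N$ queries outputs a point whose law $\hat\mu$ satisfies $\mathrm{TV}(\hat\mu,\pi)\le\varepsilon$, for every $F\in\mathcal C$ and every $M$-warm $\mu_0$.

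By rescaling $\mathcal X$, this number depends on $\lambda,K,L$ only through their ratios.

### 2.4 Random Walk Metropolis

**Algorithm 1 (lazy Random Walk Metropolis).** Draw $x_0\sim\mu_0$ and set $\sigma^2=1/(6Ld)$. For $n=0,1,\dots$:

1. Draw $x'\sim\mathcal N(x_n,\sigma^2I)$.
2. With probability $\frac12\min\{1,e^{F(x_n)-F(x')}\}$ set $x_{n+1}=x'$. Otherwise set $x_{n+1}=x_n$.

**Where the exponent comes from.** Consider a well of mass $e^{-\ell}$. By (1), it lies within distance about $\sqrt{2\ell/\lambda}$ of the bulk of $\pi$. A barrier of height $h$ above this well has height $h+\ell$ above the bulk. Since $H_F\succeq-KI$, such a barrier has width at least $\sqrt{2h/K}+\sqrt{2(h+\ell)/K}$. Hence
$$\sqrt h+\sqrt{h+\ell}\le\sqrt{\kappa\ell},\qquad\text{that is,}\qquad h\le p\,\ell .$$
Our upper bound makes this picture rigorous in every dimension. Our lower bound shows that a constant fraction of the barrier can be made entropic, so that no algorithm can jump over it.

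## 3 Analysis of Sampling under T1

### 3.1 A fundamental inequality

The first proposition compares the variance of a function with its variance given a noisy observation. It uses no regularity of $\pi$.

**Proposition 3.1.** Let Assumption 2.2 hold and let $\kappa\ge1$ be any number. Let $X\sim\pi$ and $Y=X+\xi/\sqrt{\lambda\kappa}$, where $\xi\sim\mathcal N(0,I)$ is independent of $X$. For every $\ell>0$ and every measurable $f:\mathcal X\to[0,1]$,
$$\operatorname{Var}_\pi f\le256\exp\Big(\big(\sqrt{p(\kappa)\ell}+5\sqrt\kappa\big)^2\Big)\,\mathbb E\operatorname{Var}(f(X)\mid Y)+11e^{-\ell}.$$

### 3.2 A family of hard targets

The second proposition hides most of the mass of $\pi$ in a direction $\theta$, while keeping the T1 constant arbitrarily close to $K$.

**Proposition 3.2.** Let $K=1$, $\lambda=1/\kappa<1$, $L\ge C/\delta^2$ and $\ell\ge C/\delta^2$. There is a distribution $\pi_0\propto e^{-F_0}$ and, for each unit vector $\theta$, a potential $F_\theta\in\mathcal C$ and a closed set $E_\theta$ with the following properties. Here $\pi_\theta\propto e^{-F_\theta}$.

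1. $F_\theta=F_0$ outside $E_\theta$. For every $x$, and for $\theta$ uniform on the sphere,
$$\mathbb P(x\in E_\theta)\le q:=2\exp\big(-c\,\delta^2\min\{\kappa\ell,d\}\big).$$
2. $\pi_\theta(E_\theta^c)\ge ce^{-\ell}$, and $\pi_\theta\{x:\operatorname{dist}(x,E_\theta^c)\ge c\sqrt{\kappa\ell}\}\ge3/4$.
3. $\nabla F_\theta(0)=0$, and the density of $\mathcal N(0,I/L)$ at $0$ is at most $6e^\ell L^{d/2}\pi_\theta(0)$.

If $\kappa\ge C$, there is a second family that satisfies property 1 together with $\pi_\theta(E_\theta^c)\ge c$ and $\pi_\theta(E_\theta)\ge ce^{-\ell}$.

### 3.3 Main result

**Theorem 3.3 (Complexity under T1).**

(i) Let $F\in\mathcal C$, let $\mu_0$ be $M$-warm, and let $\varepsilon\in(0,1/2)$. Set $\ell=\log(12M/\varepsilon^2)$. If
$$n\ge C\,\frac LK\,d\,\ell^{3/2}\exp\Big(\big(\sqrt{p\ell}+8\sqrt\kappa\big)^2\Big),$$
then the law $\mu_n$ of the $n$-th iterate of Algorithm 1 satisfies
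$$\mathrm{TV}(\mu_n,\pi)\le\varepsilon\qquad\text{and}\qquad W_1(\mu_n,\pi)\le3\varepsilon\sqrt{\ell/\lambda}.$$

(ii) Let $K>\lambda$, $L\ge CK/\delta^2$ and $\log M\ge C/\delta^2$. For every $\varepsilon\in(0,1/2)$,
$$Q(M,\varepsilon)+1\ge c\exp\big(c\min\{p\log M,\ \delta^2d\}\big).$$
If moreover $\kappa\ge C$, then $\log M$ can be replaced by $\log(M/\varepsilon)$ in this bound.

Since $\kappa\le4p+2$, the exponent in (i) is at most $C(p\ell+1)$. So, under the conditions of (ii) and for $\log M\le d/\kappa$,
$$c\,M^{cp}\le Q(M,1/4)+1\le C\,\frac LK\,d^{5/2}\,M^{Cp}.$$

## 4 Convergence and Complexity

### 4.1 Complexity

We begin with the assumptions of Salim et al. (2022), namely T1 and $\|H_F\|_{\rm op}\le L$.

**Corollary 4.1 (Warm start).** Let $K=L$. Then
$$Q(M,\varepsilon)\le d\,(M/\varepsilon)^{CL/\lambda}.$$
If $L/\lambda\ge C$ and $M\ge C$, then also
$$Q(M,\varepsilon)+1\ge c\min\big\{(M/\varepsilon)^{cL/\lambda},\ e^{cd}\big\}.$$

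*Proof.* The upper bound is Theorem 3.3(i), with $p\le\kappa/4$. For the lower bound, apply Theorem 3.3(ii) to the subclass where $K$ is a small universal multiple of $L$. There $\delta\ge1/2$ and $p\ge cL/\lambda$. ∎

Thus T1 gives a linear dependence on the dimension. Unlike LSI, it forces an exponential dependence on $L/\lambda$ and a polynomial dependence on $1/\varepsilon$ in high dimension.

Now suppose that no warm start is available. As in Salim et al. (2022, Corollary 4.3), the algorithm is given a stationary point $x_\star$ of $F$. Set
$$\mu_0=\mathcal N(x_\star,I/L),\qquad \Delta=\log\frac{\mu_0(x_\star)}{\pi(x_\star)}.$$
This $\Delta$ is their bound on the initial KL divergence, which they treat as $\tilde O(d)$. Because $F(x)\le F(x_\star)+\frac L2\|x-x_\star\|^2$, the measure $\mu_0$ is $e^\Delta$-warm.

**Corollary 4.2 (Sharp threshold).**

(i) If $H_F\succeq-\lambda I$, then $C\frac L\lambda d\,(\Delta+\log\frac1\varepsilon)^{3/2}$ steps of Algorithm 1 reach accuracy $\varepsilon$ in total variation.

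(ii) Let $K>\lambda$, $L\ge CK/\delta^2$ and $d\ge C/\delta^2$. Consider any algorithm making at most $\frac18e^{c\delta^2d}-1$ queries. There is $F\in\mathcal C$, with $x_\star=0$ and $\Delta\le2d+\frac d2\log\frac LK$, on which its output satisfies
$$\mathrm{TV}(\hat\mu,\pi)\ge1/2\qquad\text{and}\qquad W_1(\hat\mu,\pi)\ge c\sqrt{d/\lambda}.$$

*Proof.* Part (i) is Theorem 3.3(i) with $\kappa=1$ and $p=0$.

For (ii), rescale so that $K=1$, and apply Proposition 3.2 with $\ell=d$. Property 3 gives the bound on $\Delta$. The algorithm can simulate the Gaussian draws itself. By inequality (9) of Appendix C, $\hat\mu(E_\theta)\le1/4$ for some $\theta$. By property 2, every coupling of $\hat\mu$ and $\pi_\theta$ then places the two points at distance at least $c\sqrt{\kappa d}$ with probability at least $1/2$. ∎

Theorem 3.3 also gives the width of the transition. For $M=e^d$ and $L/K=d$, the complexity $Q(M,1/4)$ is polynomial in $d$ if and only if $K/\lambda=1+O(\sqrt{\log d/d})$.

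### 4.2 Convergence of particular algorithms

The exponent in Theorem 3.3(i) cannot be lowered.

**Proposition 4.3.** Let $K=1$, $\lambda=1/\kappa$ and $1<\tilde\kappa<\kappa$. There are $L$ and $c'>0$, depending on $\kappa$ and $\tilde\kappa$, such that the following holds for all large $M$. For some $F\in\mathcal C$ in dimension one and some $M$-warm $\mu_0$, Algorithm 1 satisfies $\mathrm{TV}(\mu_n,\pi)\ge1/2$ for all $n\le c'M^{p(\tilde\kappa)}$.

Corollary 4.2(ii) covers SVGD with finitely many particles, which makes one query per particle and iteration. The population limit lies outside the query model, so we treat it separately.

Let $\Phi$ be the feature map of a kernel with reproducing kernel Hilbert space $\mathcal H_0$, and let $\mathcal H=\mathcal H_0^d$. As in Salim et al. (2022), assume that $\Phi$ is $C^1$, with $\|\Phi(x)\|_{\mathcal H_0}\le B$ and $\|\nabla\Phi(x)\|_{\mathcal H}\le B$. Population SVGD is the iteration
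$$\mu_{n+1}=(I-\gamma h_{\mu_n})\#\mu_n,\qquad h_\mu=\int(\Phi\nabla F-\nabla\Phi)\,d\mu .$$

**Proposition 4.4.** Fix $\kappa>1$ and $L$ as in Proposition 3.2. There is $c'>0$ such that the following holds for all large $d$. Take $F=F_\theta$ with $\ell=d$, and start from the Laplace approximation $\mu_0=\mathcal N(0,H_F(0)^{-1})$. For every kernel as above and every step size $\gamma\le1/(8B^2L\sqrt d)$,
$$\mathrm{KL}(\mu_n|\mu_0)\le e^{-c'd}\quad\text{and}\quad W_1(\mu_n,\pi)\ge c\sqrt d\qquad\text{for all }n\le e^{c'd}.$$

This step size has the same order in $d$ as that of Salim et al. (2022). Their KSD guarantee is therefore met before the algorithm has made any progress towards $\pi$.

## 5 Conclusion

The cost of sampling under T1 is governed by $(K-\lambda)_+^2/(K\lambda)$ times the logarithm of the warmness. Concentration alone removes the curse of dimensionality from a warm start. From a Gaussian initialization, it does so for all smoothness constants exactly when $K\le\lambda$.

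Several questions remain open. Our bounds for general algorithms match only up to a universal factor in the exponent, and we have not optimized any constant. We do not determine the complexity when $\kappa\log M\gg d$, nor its dependence on $\varepsilon$ when $\kappa$ is close to $1$. Finally, our construction near the threshold needs a large ratio $L/K$. Under the constraint $K=L$, we locate the threshold for $L/\lambda$ only between $1$ and a universal constant.

# Appendix

## A Proof of Proposition 3.1

Let $T=\exp((\sqrt{p\ell}+5\sqrt\kappa)^2)$. Let $X'$ be a conditionally independent copy of $X$ given $Y$, and write
$$\mathcal E(f)=\mathbb E\operatorname{Var}(f(X)\mid Y)=\tfrac12\mathbb E(f(X)-f(X'))^2 .$$
The first step combines concentration with a Harnack-type inequality, in the spirit of Ledoux (2011). The second is the standard passage from capacities to a weak Poincaré inequality (Barthe et al., 2005).

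**Step 1.** We claim that if $g:\mathcal X\to[0,1]$ and $\pi(g=0)\ge1/2$, then
$$\pi(g=1)\le16T\mathcal E(g)+e^{-\ell}.\tag{3}$$
We may assume that $v:=\pi(g=1)>e^{-\ell}$. Take any $\alpha>16\mathcal E(g)/v$. It suffices to show that $\alpha\ge1/T$, so we may also assume that $\alpha\le1/2$.

Let $S=\{y:\mathbb E[g(X)\mid Y=y]\ge1/2\}$ and $s(x)=\mathbb P(x+\xi/\sqrt{\lambda\kappa}\in S)$. Since $\mathcal E(g)=\mathbb E(g(X)-\mathbb E[g(X)\mid Y])^2$,
$$\int_{\{g=1\}}(1-s)\,d\pi+\int_{\{g=0\}}s\,d\pi\le4\mathcal E(g)\le\frac{v\alpha}4 .$$
Define
$$A_1=\{g=1,\ s\ge1-\alpha\},\qquad A_0=\{g=0,\ s\le v\alpha\}.$$
Markov's inequality gives $\pi(A_1)\ge v/2$ and $\pi(A_0)\ge1/4$.

Let $\Psi$ be the standard normal distribution function. The Neyman–Pearson lemma for two Gaussians gives
$$\Psi^{-1}(s(x))\le\Psi^{-1}(s(x'))+\sqrt{\lambda\kappa}\,\|x-x'\| .$$
For $z\ge0$, we have $1-\Psi(z)\ge\Psi'(z+1)\ge e^{-(z+2)^2/2}$. Therefore
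$$\Psi^{-1}(1-t)=-\Psi^{-1}(t)\ge\sqrt{2\log(1/t)}-2\qquad\text{for }t\le1/2.$$
Put $h=\log(1/\alpha)$ and $k=\log(1/v)\le\ell$. Taking the infimum over $x\in A_1$ and $x'\in A_0$, and using (1), we obtain
$$\sqrt h+\sqrt{h+k}\le\sqrt\kappa\big(\sqrt{k+\log2}+\sqrt{\log4}\big)+2\sqrt2\le\sqrt\kappa\,(\sqrt k+5).$$
Consequently,
$$\sqrt{h+k}-\sqrt h=\frac k{\sqrt h+\sqrt{h+k}}\ge\frac{\sqrt k-5}{\sqrt\kappa}.$$
Subtracting the last two inequalities gives $\sqrt h\le\sqrt{pk}+5\sqrt\kappa$. Thus $\alpha\ge1/T$, which proves (3).

**Step 2.** Subtract a median from $f$, so that $0$ is a median and $|f|\le1$. For integers $j\le-1$, let
$$g_j^\pm=\min\{1,(\pm2^{-j}f-1)_+\}.$$
Each of these functions satisfies the hypothesis of (3).

The number $2^j|g_j^\pm(x)-g_j^\pm(x')|$ is the length of the part of $\pm[2^j,2^{j+1}]$ that lies between $f(x)$ and $f(x')$. These lengths sum to at most $|f(x)-f(x')|$, so $\sum_{j,\pm}4^j\mathcal E(g_j^\pm)\le\mathcal E(f)$. Moreover, $f^2\le\sum_{j,\pm}4^{j+2}\mathbf 1\{g_j^\pm=1\}$. Summing (3) yields
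$$\operatorname{Var}_\pi f\le\mathbb E_\pi f^2\le256\,T\mathcal E(f)+\tfrac{32}3e^{-\ell}.\qquad∎$$

## B Proof of Proposition 3.2

From now on, $D$ is a fixed, sufficiently large universal constant. In the two lemmas below, $\kappa\ge1$ and $\delta\in(0,1)$ are arbitrary and unrelated, and
$$\Lambda=D/\delta^2,\qquad D\le m\le\Lambda .$$
We write $x=(u,z)\in\mathbb R\times\mathbb R^{d-1}$ and $\rho=\mathcal N(0,I_{d-1}/m)$.

### B.1 A criterion for T1

The usual tensorization and perturbation arguments lose a constant factor in T1, which would destroy the threshold. The following criterion avoids this loss.

**Lemma B.1.** Let $V:\mathbb R\to[0,\infty)$, let $\nu\propto e^{-V}$, and let $y=|u-u_*|$ for some $u_*\in\mathbb R$. Assume that

- (a) $\mathbb E_\nu e^{(1-t)V}\le3\sqrt{\Lambda/t}$ for all $t\in(0,1]$;
- (b) $y^2\le(2-\delta)\kappa V$;
- (c) $y\sqrt{\Lambda/\kappa}\le V+1$.

Then $\mathbb E_\nu y\le14\sqrt\kappa$, and every probability measure $\pi\le3\,\nu\otimes\rho$ satisfies T1 with $\lambda=1/\kappa$.

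*Proof.* Let $s=\sqrt{\Lambda/\kappa}$. By (c), and (a) with $t=1/2$,
$$\mathbb E_\nu e^{sy/2}\le7\sqrt\Lambda.\tag{4}$$
Hence $\mathbb E_\nu y\le14\sqrt\Lambda/s=14\sqrt\kappa$. Now let $k=\mathrm{KL}(\mu|\pi)\in(0,\infty)$. We must show that $W_1(\mu,\pi)\le\sqrt{2\kappa k}$.

*Case 1: $k\le\Lambda/72$.* Let $g$ be 1-Lipschitz, and set $t=\sqrt{2k/\kappa}\le s/6$. For two points $x$ and $x'$,
$$|g(x)-g(x')|\le y+y'+|g(u_*,z)-g(u_*,z')| .$$
We apply Jensen's inequality and symmetry. We then use the bound $\pi\otimes\pi\le9(\nu\otimes\rho)^{\otimes2}$, the convexity of the nonnegative function $\cosh-1$, and Gaussian concentration:
$$\begin{aligned}\mathbb E_\pi e^{t(g-\mathbb E_\pi g)}&\le\mathbb E_{\pi\otimes\pi}\cosh\big(t(g(x)-g(x'))\big)\\&\le1+6\,\mathbb E_\nu[\cosh(3ty)-1]+3\big(e^{9t^2/m}-1\big).\end{aligned}$$
Since $3t\le s/2$, the power series of $\cosh$ gives $\cosh(3ty)-1\le(6t/s)^2e^{sy/2}$. By (4), and since $D$ is large, the right side above is at most
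$$\frac{1512\,\kappa t^2}{\sqrt\Lambda}+e^{27t^2/m}\le\frac{\kappa t^2}4+e^{\kappa t^2/4}\le e^{\kappa t^2/2}.$$
Inequality (2) now gives $\mathbb E_\mu g-\mathbb E_\pi g\le k/t+\kappa t/2=\sqrt{2\kappa k}$. We conclude by Kantorovich duality.

*Case 2: $k>\Lambda/72$.* Let $\nu_*$ be the law of $(u_*,z)$ with $z\sim\rho$. The marginals of $\mu$ satisfy
$$\mathrm{KL}(\mu_u|\nu)+\mathrm{KL}(\mu_z|\rho)\le\mathrm{KL}(\mu|\nu\otimes\rho)\le k+\log3 .$$
Use (b), then (2) with $g=(1-\delta/4)V$, then (a). Since $1-\delta/2\le(1-\delta/4)^2$, this gives
$$\mathbb E_\mu y^2\le2\kappa(1-\delta/4)\Big(\mathrm{KL}(\mu_u|\nu)+\log\big(6\sqrt{\Lambda/\delta}\big)\Big).$$
We add the inequality $W_2^2(\mu_z,\rho)\le\frac2m\mathrm{KL}(\mu_z|\rho)$ and obtain
$$W_2^2(\mu,\nu_*)=\mathbb E_\mu y^2+W_2^2(\mu_z,\rho)\le2\kappa(1-\delta/4)\Big(k+\log\big(18\sqrt D\,\delta^{-3/2}\big)\Big).$$
Since $D$ is large, the logarithm is at most $D/(576\delta)\le\delta k/8$. Therefore $W_2(\mu,\nu_*)\le(1-\delta/16)\sqrt{2\kappa k}$. On the other hand,
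$$W_1(\pi,\nu_*)\le3\,\mathbb E_\nu y+\sqrt{\frac{2\log3}m}\le43\sqrt\kappa\le\frac{\sqrt{D\kappa}}{96}\le\frac\delta{16}\sqrt{2\kappa k}.$$
The triangle inequality completes the proof. ∎

### B.2 A double well on the line

For $a,w>0$, set
$$\tau=(1+m)a,\qquad h=\tfrac12m(1+m)a^2,\qquad R=\tau+(1+1/\Lambda)w .$$
Define $f\in C^1(\mathbb R)$ by $f(0)=f'(0)=0$ and
$$f''=m\ \text{ on }(-a,a),\qquad f''=-1\ \text{ on }(a,\tau+w),\qquad f''=\Lambda\ \text{ elsewhere}.$$
This function has local minima at $0$ and $R$, and a local maximum at $\tau$. We have
$$f(\tau)=h,\qquad f(R)=h-\tfrac12(1+1/\Lambda)w^2 .$$
It satisfies the following bounds:
$$f(u)\ge\tfrac14u^2\quad(u\le\tau),\qquad f(u)\ge\tfrac\Lambda2(u+a)^2\quad(u\le-a),\tag{5}$$
$$f(u)-f(R)\ge\tfrac w2|u-R|\quad(\tau\le u\le\tau+w),\qquad f(u)-f(R)=\tfrac\Lambda2(u-R)^2\quad(u\ge\tau+w).\tag{6}$$
On $[a,\tau]$ and on $[\tau,\tau+w]$, they follow from concavity by checking the endpoints. Elsewhere they are immediate. Since $|u-R|\le(1+1/\Lambda)w$ on $[\tau,\tau+w]$, (6) implies
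$$f(u)-f(R)\ge\frac{(u-R)^2}{2(1+1/\Lambda)}\ge\frac{(u-R)^2}4\qquad(u\ge\tau).\tag{7}$$

Let $V=f-\min f$, and let $u_*\in\{0,R\}$ be a global minimizer of $f$. By (5) and (7),
$$\tfrac14\operatorname{dist}(u,\{0,R\})^2\le V(u)\le\tfrac\Lambda2(u-u_*)^2.$$
Hence $\int e^{-tV}\le7.1/\sqrt t$ and $\int e^{-V}\ge2.5/\sqrt\Lambda$. So condition (a) always holds.

**Lemma B.2.** Let $\ell\ge4\Lambda$. Choose $w$ so that $f(R)=-\ell$, which gives $R=\tau+\sqrt{2(h+\ell)(1+1/\Lambda)}$. If
$$\frac{(R+a)^2}\ell+\frac2\Lambda\le(2-\delta)\kappa,\tag{8}$$
then conditions (a), (b) and (c) hold with $u_*=R$.

*Proof.* We start with (b). For $u\ge\tau$, it follows from (7) and (8), because $2(1+1/\Lambda)\le R^2/\ell$. For $u\le\tau$, put $v=(-a-u)_+$. Then $y\le R+a+v$, and $V\ge\ell+\Lambda v^2/2$ by (5). The Cauchy–Schwarz inequality gives $y^2\le((R+a)^2/\ell+2/\Lambda)V$, which proves (b).

For (c), note that $w\ge\sqrt\ell\ge2\sqrt\Lambda$. So (6) gives $\sqrt\Lambda\,y\le V+1$ for $u\ge\tau$. For $u\le\tau$ we have $V\ge\ell$, and (b) gives $y^2\le2\kappa V^2/\ell\le\kappa V^2/\Lambda$. ∎

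### B.3 Hiding the second well

**Parameters.** Now take $\delta=1-1/\kappa$, $m=D$ and $\ell\ge4\Lambda$. Set
$$a=\frac{\delta\sqrt{\kappa\ell}}{80D},\qquad r=2\sqrt{\kappa\ell}+\sqrt d,$$
and choose $w$ so that $f(R)=-\ell$. Since $h\le m^2a^2$,
$$R+a\le\sqrt{2\ell(1+1/\Lambda)}+4ma=\sqrt{2\ell(1+1/\Lambda)}+\tfrac\delta{20}\sqrt{\kappa\ell}.$$
The left side of (8) is therefore at most $2+4/\Lambda+\delta\kappa/4\le2+\delta\kappa=(2-\delta)\kappa$. So Lemma B.2 applies. From (8) and the inequality $R\ge ma+\sqrt\ell$, we also get
$$\sqrt{\kappa\ell}/80\le R\le\sqrt{2\kappa\ell}.$$

**The potentials.** Write $u=\langle x,\theta\rangle$, and let $z$ be the component of $x$ orthogonal to $\theta$. Let $\varphi(u)=f(u)-mu^2/2$. This function vanishes on $[-a,a]$ and satisfies
$$|\varphi''|\le2\Lambda,\qquad|\varphi'(u)|\le2\Lambda|u|,\qquad|\varphi(u)|\le\Lambda u^2.$$
Fix a smooth $\chi:\mathbb R\to[0,1]$ that equals $1$ on $(-\infty,2]$ and $0$ on $[3,\infty)$. By the product rule, the Hessian of $\chi(\|x\|/r)\varphi(u)$ has norm at most $A\Lambda$ almost everywhere, for a universal constant $A\ge4$. Define
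$$\hat F_0(x)=\tfrac m2\|x\|^2+A\Lambda(\|x\|-r)_+^2,\qquad\hat F_\theta(x)=\hat F_0(x)+\chi(\|x\|/r)\,\varphi(u).$$

The Hessian of $(\|x\|-r)_+^2$ lies between $0$ and $2I$. Where $\|x\|\ge2r$ it is at least $I$, so it absorbs the cutoff term there. Where $\|x\|\le2r$, the other terms have Hessian $mI+\varphi''\theta\theta^\top$, with eigenvalues $m$ and $f''(u)$. Hence, almost everywhere,
$$-I\preceq H_{\hat F_\theta}\preceq(1+3A)\Lambda I\preceq LI .$$
For $\|x\|\ge2r$ we have $A\Lambda(\|x\|-r)^2\ge\Lambda\|x\|^2\ge|\varphi(u)|$. It follows that
$$\hat F_\theta(x)\ge f(u)+\tfrac m2\|z\|^2\quad\text{everywhere, with equality if }\|x\|\le r .$$

Let $F_0$ and $F_\theta$ be the convolutions of $\hat F_0$ and $\hat F_\theta$ with a smooth radial probability density, supported in a ball of radius $\varrho\le\min\{a,r\}/2$. The Hessian bounds are preserved. Moreover, $|F_\theta-\hat F_\theta|\le L\varrho^2/2\le1/10$ if $\varrho$ is small enough.

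**The inequality T1.** Let $\tilde\pi=\nu\otimes\rho$, and let $G=\{|u-R|\le R/4,\ \|z\|\le\sqrt d\}$. This set lies in the ball of radius $r$. By Markov's inequality and Lemma B.1,
$$\tilde\pi(G^c)\le\frac{56\sqrt\kappa}R+\frac1D\le\frac{4480}{\sqrt\ell}+\frac1D\le\frac1{12}.$$
In particular, that ball has $\tilde\pi$-mass at least $1/2$. Comparing normalizing constants gives
$$\pi_\theta\le2e^{1/5}\tilde\pi\le3\tilde\pi\ \text{ everywhere},\qquad\pi_\theta\ge\tilde\pi/2\ \text{ on }\{\|x\|\le r\}.$$
Lemma B.1 now shows that $F_\theta\in\mathcal C$.

**Property 1.** Let $E_\theta=\{\|x\|\le4r,\ |\langle x,\theta\rangle|\ge a/2\}$. By the choice of $\varrho$, $F_\theta=F_0$ outside $E_\theta$. For a unit vector $e$, we have $\mathbb P(|\langle e,\theta\rangle|\ge t)\le2e^{-dt^2/2}$ (Ball, 1997, Lemma 2.2). Take $t=a/(8r)$ and use $r^2\le10\max\{\kappa\ell,d\}$.

**Property 2.** We have $a\ge1/(40\sqrt D)$, and $V\le\ell+1$ for $|u|<1/(80\sqrt D)$. Therefore
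$$\pi_\theta(E_\theta^c)\ge\tfrac12\,\tilde\pi\big(|u|<a/2,\ \|z\|\le\sqrt d\big)\ge ce^{-\ell}.$$
In addition, $\pi_\theta(G)\ge3/4$ and $\operatorname{dist}(G,E_\theta^c)\ge R/2\ge c\sqrt{\kappa\ell}$.

**Property 3.** On the set $\{\|x\|\le r/2,\ |u|\le a/2\}$ we have $\nabla F_\theta(x)=mx$. At the origin, the ratio of the density of $\mathcal N(0,I/L)$ to $\tilde\pi$ is at most
$$\frac{7.1}{2.5}\,e^\ell\sqrt L\,(L/m)^{(d-1)/2}\le3e^\ell L^{d/2}.$$
It remains to use $\pi_\theta(0)\ge\tilde\pi(0)/2$.

**The second family.** Let $\kappa\ge C$, so that $\delta\ge1/2$ and $\Lambda\le4D\le\kappa$. Keep the same $m$, $a$ and $r$. Now $h\ge\delta^2\kappa\ell/12800>\ell$, so we can choose $w$ such that $f(R)=+\ell$. Then $V=f$, $u_*=0$, and $R\le4ma\le\sqrt{\kappa\ell}/20$. We check (b) and (c).

- For $u\le\tau$, (5) gives $y^2\le4V$ and $y\le V+1$.
- For $u\ge\tau$, (7) gives $V\ge\ell+(u-R)^2/4$. Hence $y^2\le(R^2/\ell+4)V\le\kappa V\le\kappa V^2/\Lambda$.

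Since $\mathbb E_\nu|u|\le14\sqrt\kappa$, the ball of radius $r$ again has $\tilde\pi$-mass at least $1/2$. The construction of $F_\theta$, the proof of T1 and property 1 are therefore unchanged.

The argument for property 2 now gives $\pi_\theta(E_\theta^c)\ge c$, because $V\le1$ near $0$. Finally, $V\le\ell+2D$ on $[R,R+1]$. So $\pi_\theta(E_\theta)\ge\frac14\nu([R,R+1])\ge ce^{-\ell}$. ∎

## C Proof of Theorem 3.3

### C.1 The upper bound

We decompose $\pi$ into strongly logconcave conditional measures, as in the proximal sampler (Lee et al., 2021). We then transfer their spectral gap by concavity, as in Chen & Eldan (2022).

Let $\phi_\sigma$ be the density of $\mathcal N(0,\sigma^2I)$. The Dirichlet form of the non-lazy Metropolis chain with target $\nu$ is
$$\mathcal D_\nu(f)=\frac12\iint(f(x)-f(x'))^2\,\phi_\sigma(x-x')\min\{\nu(x),\nu(x')\}\,dx\,dx' .$$
We use Andrieu et al. (2024, Theorem 1): if the potential of $\nu$ is $C^2$, $m$-strongly convex and $L'$-smooth, then
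$$\mathcal D_\nu(f)\ge c\,m\sigma^2e^{-2L'd\sigma^2}\operatorname{Var}_\nu f .$$

Set $\kappa'=\kappa(1+\ell^{-1/2})\le2\kappa$, and let $(X,Y)$ be as in Proposition 3.1 with parameter $\kappa'$. The conditional law $\pi^y$ of $X$ given $Y=y$ has potential $F(x)+\frac{\lambda\kappa'}2\|x-y\|^2$. This potential is $K\ell^{-1/2}$-strongly convex and $3L$-smooth. Since $\pi=\mathbb E\,\pi^Y$ and the minimum is concave,
$$\mathcal D_\pi(f)\ge\mathbb E\,\mathcal D_{\pi^Y}(f)\ge\frac{cK}{Ld\sqrt\ell}\,\mathbb E\operatorname{Var}(f(X)\mid Y).$$
We have $\sqrt{p(\kappa')}\le\sqrt p+\frac12\sqrt{\kappa/\ell}$, and so $\sqrt{p(\kappa')\ell}+5\sqrt{\kappa'}\le\sqrt{p\ell}+8\sqrt\kappa$. For $f:\mathcal X\to[0,1]$, Proposition 3.1 therefore gives
$$\tfrac12\mathcal D_\pi(f)\ge\beta\big(\operatorname{Var}_\pi f-11e^{-\ell}\big),\qquad\beta:=\frac{cK}{Ld\sqrt\ell}\,e^{-(\sqrt{p\ell}+8\sqrt\kappa)^2}\le1 .$$

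The kernel $P$ of Algorithm 1 is reversible and lazy, so its spectrum lies in $[0,1]$. Thus
$$\operatorname{Var}_\pi f-\operatorname{Var}_\pi Pf=\langle f,(I-P^2)f\rangle_\pi\ge\langle f,(I-P)f\rangle_\pi=\tfrac12\mathcal D_\pi(f).$$
For a measurable set $S$, let $v_n=\operatorname{Var}_\pi(P^n\mathbf 1_S)$. The last two displays give
$$v_{n+1}-11e^{-\ell}\le(1-\beta)(v_n-11e^{-\ell}).$$
For $n\ge\ell/\beta$, we obtain $v_n\le12e^{-\ell}=\varepsilon^2/M$. Hence
$$|\mu_n(S)-\pi(S)|^2\le\mathbb E_{\mu_0}\big(P^n\mathbf 1_S-\pi(S)\big)^2\le Mv_n\le\varepsilon^2 .$$

For the Wasserstein bound, let $t=\mathrm{TV}(\mu_n,\pi)$, which we may assume positive. Write $\mu_n-\pi=t(\nu_+-\nu_-)$, where $\nu_\pm$ are mutually singular probability measures. Since $\mu_n\le M\pi$, we have $\nu_\pm\le(M/t)\pi$. Kantorovich duality and T1 give
$$W_1(\mu_n,\pi)=t\,W_1(\nu_+,\nu_-)\le2t\sqrt{2\log(M/t)/\lambda}.$$
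The right side increases with $t$ on $(0,1/2]$, so it is at most $3\varepsilon\sqrt{\ell/\lambda}$. ∎

### C.2 The lower bound

Rescale so that $K=1$, and take either family of Proposition 3.2. As the warm start for $\pi_\theta$, use
$$\mu_0^\theta=\pi_\theta(\,\cdot\mid E_\theta^c)=\pi_0(\,\cdot\mid E_\theta^c).$$
Consider an algorithm making at most $N$ queries. Let $\hat\mu_\theta$ be the law of its output on the instance $(F_\theta,\mu_0^\theta)$.

Draw $\theta$ uniformly and, independently, run the algorithm on $(F_0,\pi_0)$. This run involves at most $N+1$ points: the evaluation points, the draws and the output. By property 1, each of them lies in $E_\theta$ with probability at most $q$.

Couple this run with the run on $(F_\theta,\mu_0^\theta)$. Use the same internal randomness, and keep each draw from $\pi_0$ unless it lies in $E_\theta$, in which case redraw it from $\mu_0^\theta$. If none of the points of the first run lies in $E_\theta$, the two runs coincide. Averaging over $\theta$ shows that
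$$\hat\mu_\theta(E_\theta)\le(N+1)\,q\qquad\text{for some }\theta.\tag{9}$$

Take the first family with $\ell=\frac12\log M$. By property 2, $\mu_0^\theta\le Ce^\ell\pi_\theta\le M\pi_\theta$ and $\pi_\theta(E_\theta)\ge3/4$. By (9), accuracy $\varepsilon<1/2$ requires $(N+1)q>1/4$. Since $\delta^2\kappa=4p$, this is the first claim.

Now let $\kappa\ge C$, so that $\delta\ge1/2$. It remains to prove the bound with $\log(1/\varepsilon)$ in place of $\log M$, since the larger of the two bounds then gives the second claim. Set $\ell=\min\{\frac12\log(1/\varepsilon),\,d/\kappa\}$.

If $\ell$ is below a universal constant, then $\min\{\kappa\log(1/\varepsilon),d\}\le C\min\{\kappa\log M,d\}$. In this case the first claim suffices.

Otherwise, take the second family. Its start is $M$-warm, and $\varepsilon\le e^{-2\ell}\le\frac12\pi_\theta(E_\theta)$. By (9), accuracy $\varepsilon$ requires
$$N+1\ge ce^{-\ell}/q\ge c\,e^{c\kappa\ell-\ell}.$$
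For $\kappa\ge C$, this is at least $c\,e^{c\kappa\ell/2}$. ∎

## D Proof of Proposition 4.3

Use the double well of Section B.2 with $m=\Lambda$ and $f(R)=-\ell$, where $\ell\ge4\Lambda$. Choose $a$ so that $h=p(\tilde\kappa)\ell$. Then $\sqrt h+\sqrt{h+\ell}=\sqrt{\tilde\kappa\ell}$ and $\Lambda a\le\sqrt{2h}$. Hence
$$R+a\le(1+2/\Lambda)\sqrt{2\tilde\kappa\ell}.$$
Since $\tilde\kappa<\kappa$, condition (8) holds if the free parameter $\delta$ of Lemma B.2 is small enough. Let $L=\Lambda$, and let $F$ be a mollification of $f$ with $|F-f|\le1/10$. Lemmas B.1 and B.2 give $F\in\mathcal C$.

In the rest of this proof, implied constants may depend on $\Lambda$. Let $J=(-\infty,\tau)$ and $\mu_0=\pi(\cdot\mid J)$. By (5) and the bound $f\le\Lambda u^2/2$, we have $\pi(J)\asymp e^{-\ell}$. So we can take $\ell=\log M-O(1)$ with $\mu_0$ being $M$-warm. The density at the top of the barrier satisfies $\pi(\tau)\lesssim e^{-\ell-h}$.

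For $u<\tau\le u'$, the bound $F''\ge-1$ gives
$$\min\{\pi(u),\pi(u')\}\le\pi(\tau)\,e^{(u'-u)^2/8}.$$
Since $\mu_n\le\pi/\pi(J)$, the probability of leaving $J$ at any given step is at most
$$\frac{\pi(\tau)}{\pi(J)}\int_0^\infty t\,\phi_\sigma(t)\,e^{t^2/8}\,dt\lesssim e^{-h}\asymp M^{-p(\tilde\kappa)}.$$
Thus $\mu_n(J)\ge3/4$ for $n\le c'M^{p(\tilde\kappa)}$, while $\pi(J)\le1/4$ for large $M$. ∎

## E Proof of Proposition 4.4

Here $\mu_0=\mathcal N(0,I/D)$, with $D\le L$. Let $\mathcal G(\mu)=\mathrm{KL}(\mu|\mu_0)$, and let $h_\mu^0$ be the SVGD direction for the target $\mu_0$.

We apply the Taylor inequality of Salim et al. (2022, Proposition 3.1) to this target, with $\alpha=2$. If $\gamma B\|g\|_{\mathcal H}\le1/2$, then
$$\mathcal G((I-\gamma g)\#\mu)\le\mathcal G(\mu)-\gamma\langle h_\mu^0,g\rangle_{\mathcal H}+\tfrac{\gamma^2}2(4+D)B^2\|g\|_{\mathcal H}^2.\tag{10}$$
We use the factor $B^2$ given by their proof; their statement prints $B$.

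The vector field $\nabla F(x)-Dx$ has norm at most $2L\|x\|$. It vanishes on $S=\{\|x\|\le r/2,\ |u|\le a/2\}$. Since $r\ge\sqrt d$ and $a$ is a fixed multiple of $\sqrt d$, the mass $\mu_0(S^c)$ is exponentially small in $d$. Also, $\mathbb E_{\mu_0}e^{2\|x\|}\le e^{C\sqrt d}$. By the Cauchy–Schwarz inequality, there is $c'>0$ such that, for large $d$,
$$\int_{S^c}e^{\|x\|}\,d\mu_0\le\beta:=e^{-2c'd}.$$
Applying (2) to the function $\|x\|\mathbf 1_{S^c}$ gives
$$\|h_\mu-h_\mu^0\|_{\mathcal H}\le2BL\int_{S^c}\|x\|\,d\mu\le2BL\,(\mathcal G(\mu)+\beta).$$

Suppose that $\mathcal G(\mu_n)\le\beta$. The Gaussian transport inequality gives $\mathbb E_{\mu_n}\|x\|\le2\sqrt d$, and so $\|h_{\mu_n}\|_{\mathcal H}\le B(1+2L\sqrt d)$. Our step size therefore satisfies $\gamma B\|h_{\mu_n}\|_{\mathcal H}\le1/2$ and $\gamma(4+D)B^2\le1$. Inequality (10) with $g=h_{\mu_n}$ yields
$$\mathcal G(\mu_{n+1})-\mathcal G(\mu_n)\le\frac\gamma2\Big(\|h_{\mu_n}-h^0_{\mu_n}\|_{\mathcal H}^2-\|h^0_{\mu_n}\|_{\mathcal H}^2\Big)\le8\gamma B^2L^2\beta^2\le L\beta^2 .$$
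Since $\mathcal G(\mu_0)=0$, induction gives $\mathcal G(\mu_n)\le\beta$ for all $n\le1/(L\beta)$. For large $d$, this range contains all $n\le e^{c'd}$.

Finally, test $W_1$ with the 1-Lipschitz function $u=\langle x,\theta\rangle$. Since $\mathbb E_\pi|u-R|\le42\sqrt\kappa$ and $R\ge\sqrt{\kappa d}/80$,
$$W_1(\mu_n,\pi)\ge\mathbb E_\pi u-\mathbb E_{\mu_n}u\ge R-42\sqrt\kappa-\sqrt{2\beta/D}\ge c\sqrt d .\qquad∎$$
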